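# Maximally robust linear precoders: a short proof using two-tap channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Manton characterised the isometric $n\times p$ precoders of a cyclic prefix system whose mean square error, over every unit norm complex channel of length at most $L$, is no larger than over a flat channel. Such precoders have a channel independent error covariance, and they require $n\ge pL$. This paper gives a much shorter proof. Testing the precoder on pairs of two-tap channels shows that its columns and their first $L-1$ delays are orthonormal, and both conclusions are read off from this fact. The convex geometry of the original proof is replaced by the identity $(1+\beta)^{-1}+(1-\beta)^{-1}=2/(1-\beta^2)$.

## 1. Introduction

A transmitter which does not know its multipath channel may choose a linear precoder by worst case performance. Manton [6] studied this problem for isometric precoders with a cyclic prefix, under a mean square error (MSE) criterion. His main result is that three apparently different notions of robustness coincide [6, Theorem 7]. It is completed by an algebraic test for robustness [6, Lemma 8], the bound $n\ge pL$ on the size of a robust precoder [6, Theorem 10], and a construction attaining the bound [6, Theorem 11]. All four statements are proved here in full, from the definitions.

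The argument in [6] first uses the spectral representation theorem to show that the power spectra of unit norm channels form a convex set. A second derivative calculation shows that the MSE is convex on this set; both steps come from [5]. The argument then places the flat spectrum in the relative interior, analyses the case of a vanishing second derivative, and identifies the affine hull of the set. The bound $n\ge pL$ takes a further lemma and two Vandermonde arguments. The proof below needs only the eigenvalues of a Hermitian matrix and the fact that $\mathbb C^n$ contains at most $n$ orthonormal vectors.

The closest earlier work is [5,6], and no other proof of the equivalence is known to the present author. The insight that the flat channel lies between other channels, and so can be the worst only in a degenerate situation, is Manton's. The test channels used here are the simplest complementary pairs in the sense of Golay [3]. Orthogonality of delayed sequences is a familiar condition in block spreading [4] and in least squares training design [1,2], where it also arises from minimising the trace of an inverse Gram matrix. Once that condition is reached, $n\ge pL$ is the Tang–Fan–Matsufuji bound for zero correlation zone sequences [7], whose one-line proof is included. The contribution of this paper is the direct passage from worst case MSE to that condition. No result from the references is assumed.

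Sections 2 and 3 recall the model and the definitions. Section 4 proves the equivalence and the algebraic test together. Section 5 determines the least redundancy, and Section 6 is a summary.

## 2. Foundations

### 2.1. Transmission model

The model is that of [6]. Fix positive integers $n,p,L$ with $n\ge p$ and $n\ge L-1$. Vectors and matrices are indexed from zero, $\mathrm j=\sqrt{-1}$, and $\omega=e^{-2\pi\mathrm j/n}$. A codeword $s\in\mathbb C^p$, precoded by $P\in\mathbb C^{n\times p}$ and sent over a channel $h\in\mathbb C^L$, is received as
$$
y=\mathcal H C D^HPs+w .
$$
Here $D_{km}=n^{-1/2}\omega^{km}$ is the Fourier matrix, normalised to be unitary, and $C$ adds a cyclic prefix of length $L-1$. The matrix $\mathcal H$ is the upper triangular $n\times(n+L-1)$ Toeplitz matrix with first row $[h_{L-1},\dots,h_0,0,\dots,0]$. The noise $w$ is white Gaussian with unit variance.

The prefix makes the convolution circular: $(\mathcal HCv)_k=\sum_l h_l\,v_{(k-l)\bmod n}$. A circular delay by $l$ multiplies the $k$th Fourier coefficient by $\omega^{kl}$, so
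$$
D\mathcal HCD^H=\sum_{l=0}^{L-1}h_lW^l,\qquad W=\operatorname{diag}\{1,\omega,\dots,\omega^{n-1}\}. \tag{1}
$$

### 2.2. Figure of merit

Let $G(h)=(\mathcal HCD^HP)^H(\mathcal HCD^HP)$, a positive semidefinite matrix. The Cramér–Rao bound for estimating $s$ when $h$ is known is $R(h)=G(h)^{-1}$. The figure of merit is the MSE $\operatorname{tr}R(h)$, taken to be $+\infty$ when $G(h)$ is singular. Since $D$ and $W$ are unitary, (1) gives
$$
G(h)=\sum_{a,b=0}^{L-1}\bar h_a h_b\,A_{b-a},\qquad A_l=P^HW^lP . \tag{2}
$$
Note that $A_0=P^HP$ and $A_{-l}=A_l^H$.

## 3. Robust performance criteria

The best and worst case MSEs, over $h\in\mathbb C^L$, are
$$
f_1(P)=\inf_{\|h\|=1}\operatorname{tr}R(h),\qquad f_2(P)=\sup_{\|h\|=1}\operatorname{tr}R(h).
$$
Let $e_0,\dots,e_{L-1}$ be the standard basis of $\mathbb C^L$. Call $P$ *isometric* if $P^HP=I$. In that case the flat channel has $G(e_0)=I$, and hence
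$$
f_1(P)\le p\le f_2(P). \tag{3}
$$

**Definition 1** (Manton [6]). For a given channel length $L$, a precoder $P$ is

- *maximally robust* if it is isometric and $f_2(P)=p$;
- *uniform* if it is isometric and $f_1(P)=f_2(P)$;
- *strictly uniform* if it is isometric and $R(h)=I$ whenever $\|h\|=1$.

**Remark.** Relaxing isometry to the average energy constraint $\operatorname{tr}P^HP\le p$, or to the stronger peak constraint $\lambda_{\max}(P^HP)\le1$, admits no further precoders with $f_2(P)\le p$. For such a precoder the eigenvalues $\mu_k$ of $G(e_0)=P^HP$ are positive and satisfy $p\ge\sum_k1/\mu_k\ge\sum_k(2-\mu_k)\ge p$. Equality in $1/\mu\ge2-\mu$ requires $\mu=1$, so $P^HP=I$. This remark is not used below.

## 4. Equivalence of the criteria

**Theorem 2.** *For an isometric precoder $P\in\mathbb C^{n\times p}$ in the model of Section 2, the following are equivalent:*

1. *$P$ is maximally robust.*
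2. *$P$ is uniform.*
3. *$P$ is strictly uniform.*
4. *$A_l=0$ for $l=1,\dots,L-1$.*

**Proof.** If statement 4 holds, then (2) reduces to $G(h)=\|h\|^2I$, which gives statement 3. Statement 3 plainly implies statement 2, and statement 2 implies statement 1 by (3).

Assume statement 1. Fix $1\le l\le L-1$ and $z\in\{1,\mathrm j\}$. By (2), the two unit norm channels $h^\pm=(e_0\pm ze_l)/\sqrt2$ have
$$
G(h^\pm)=I\pm B_z,\qquad B_z=\tfrac12\,(zA_l+\bar zA_l^H).
$$
Both matrices $G(h^\pm)$ are positive definite because $f_2(P)$ is finite. The eigenvalues $\beta_0,\dots,\beta_{p-1}$ of the Hermitian matrix $B_z$ therefore lie in $(-1,1)$, and
$$
2p\ \ge\ \operatorname{tr}R(h^+)+\operatorname{tr}R(h^-)
=\sum_{k=0}^{p-1}\Big(\frac1{1+\beta_k}+\frac1{1-\beta_k}\Big)
=\sum_{k=0}^{p-1}\frac{2}{1-\beta_k^2}.
$$
Each term of the last sum is at least $2$, with equality only if $\beta_k=0$. Thus $B_z=0$ for both values of $z$, and $A_l=B_1-\mathrm jB_{\mathrm j}=0$. $\square$

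Statement 4 is the test of [6, Lemma 8] in complex form. To see this, let $c_l,s_l\in\mathbb R^n$ have $k$th entries $\cos(2\pi kl/n)$ and $\sin(2\pi kl/n)$. Then
$$
A_l=P^H\operatorname{diag}\{c_l\}P-\mathrm j\,P^H\operatorname{diag}\{s_l\}P .
$$
Both $P^H\operatorname{diag}\{c_l\}P$ and $P^H\operatorname{diag}\{s_l\}P$ are Hermitian, so $A_l=0$ if and only if both vanish.

## 5. Maximally robust precoders of least redundancy

**Theorem 3.** *In the model of Section 2, a maximally robust (equivalently, uniform or strictly uniform) precoder $P\in\mathbb C^{n\times p}$ exists if and only if $n\ge pL$.*

**Proof.** Form the $n\times pL$ matrix
$$
K=[\,P\ \ WP\ \ \cdots\ \ W^{L-1}P\,].
$$
The $(a,b)$ block of $K^HK$ is $A_{b-a}$. By Theorem 2, $P$ is maximally robust if and only if $K^HK=I$, and this requires $n\ge pL$.

Conversely, suppose $n\ge pL$. The columns $d_m$ of $D$ satisfy $Wd_m=d_{m+1}$, with indices modulo $n$. For $P=[\,d_0\ d_L\ \cdots\ d_{(p-1)L}\,]$, the columns of $K$ are therefore $d_0,\dots,d_{pL-1}$ in some order, so $K^HK=I$. $\square$

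In the time domain, this precoder follows each symbol with $L-1$ zeros, a structure noted in [6, Section 6] for $n=pL$. The particular precoder given in [6, Theorem 11] is checked just as quickly.

**Corollary 4.** *Let $n=pL$ and let $1_L$ be the column vector of $L$ ones. Then $P=L^{-1/2}(1_L\otimes I_p)$ is strictly uniform, and no maximally robust precoder with the same $p$ and $L$ has fewer rows.*

**Proof.** Column $k$ of $P$ is supported on the rows $k+mp$, $0\le m<L$. These supports are disjoint and $W$ is diagonal, so $A_l$ is diagonal, with
$$
(A_l)_{kk}=\frac{\omega^{kl}}{L}\sum_{m=0}^{L-1}e^{-2\pi\mathrm jlm/L}.
$$
This equals $1$ for $l=0$ and $0$ for $1\le l\le L-1$. Now apply Theorems 2 and 3. $\square$

## 6. Summary

For isometric precoders with a cyclic prefix, Manton's characterisation of maximal robustness follows from examining the $4(L-1)$ channels $(e_0\pm e_l)/\sqrt2$ and $(e_0\pm\mathrm je_l)/\sqrt2$. The two channels in each pair perturb the Gram matrix by opposite amounts, and their average MSE exceeds $p$ unless the perturbation is zero. The columns of a maximally robust precoder and their first $L-1$ delays are therefore orthonormal. This gives both $R(h)=I$ for all unit norm channels and the sharp bound $n\ge pL$. The convexity theorem of [5], which is of interest in its own right, is neither used nor reproved.
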